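# Resource Allocation Beyond One Half in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Resource Allocation Problem, each of $n$ tasks occupies a fixed time interval, demands part of a resource of capacity $B$, and offers a profit. Calinescu, Chakrabarti, Karloff and Rabani gave a randomized $(1/2-\varepsilon)$-approximation with running time $n^{\mathrm{poly}(1/\varepsilon)}$. An approximation scheme has since been found, but to our knowledge no ratio above $1/3$ was known in near-linear time. We give a deterministic $(9/17-\varepsilon)$-approximation that works on every instance, never exceeds the capacity, and runs in time $n(\log nB)^{O_\varepsilon(1)}$. This is near-linear when $B$ has polylogarithmically many bits. The ratio rises to $2/3-\varepsilon$ if all demands are at most $(1-\delta)B$ for a constant $\delta>0$. A ratio above $5/6$ in such time would yield a near-linear algorithm for 3SUM.

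## 1 Introduction

Tasks that share a link, a memory or a power supply compete only while they run at the same time. If their running times are fixed in advance, all that remains is to decide which of them to admit. This is the Resource Allocation Problem (RAP), also known as temporal knapsack, or as unsplittable flow on a path with uniform capacities. We ask how well it can be approximated in little more time than is needed to read the input.

Formally, an instance consists of a capacity $B$ and $n$ tasks. Task $i$ has an interval $I_i=[s_i,t_i)$ during which it is *active*, a demand $b_i\le B$, and a profit $p_i$. All data are nonnegative integers. The *load* of a set of tasks at time $\tau$ is the total demand of its members active at $\tau$. A *packing* is a set whose load never exceeds $B$. We write $p(S)$ for the profit of a set $S$ and $\mathsf{OPT}$ for the largest profit of a packing.

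### 1.1 Prior Work

Calinescu et al. [4] obtained a randomized $(1/2-\varepsilon)$-approximation in time $n^{\mathrm{poly}(1/\varepsilon)}$, and a $1/3$-approximation in time $O(n^2\log^2 n)$. The local ratio method of Bar-Noy et al. [2] also gives $1/3$. The problem is strongly NP-hard [3].

Later work allowed the capacity to vary with time. Grandoni, Mömke, Wiese and Zhou [10] reached the ratio $3/5-\varepsilon$, and Grandoni, Mömke and Wiese [8] gave a polynomial-time approximation scheme. These algorithms use dynamic programs whose states list several large tasks at once, and the exponent of the scheme depends very badly on $\varepsilon$ (see [6]). Wiese [14] showed that, with varying capacities, the exponent cannot be independent of $\varepsilon$ unless $\mathrm{FPT}=\mathrm{W}[1]$. Thus the best ratio in polynomial time is settled. We know of no earlier near-linear algorithm for RAP with a ratio above $1/3$.

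We borrow several ideas.

- Discarding tasks in order to create slack is the theme of [9].
- Bonsma et al. [3] separate tasks by scale and color the large ones so that each color class is tractable.
- We use shifting [12] and randomly shifted grids [1].
- Fast algorithms for weighted interval scheduling [5, 11] measure time by profit, and keep an earliest-finishing solution for each rounded profit.
- Doron-Arad et al. [6] solve one knapsack problem for each subpath of a short path.
- Our hardness reduction adapts the subset sum reductions of [6, 14].

### 1.2 Our Results

We give three algorithms, each of which competes with one kind of packing.

- Let $r(\tau)$ be $B$ minus the largest demand of a task of the packing active at $\tau$, or $B$ if there is none. For $0<\eta\le1$, the packing is *$\eta$-loose* if its load at every time $\tau$ is at most $B-\eta\,r(\tau)$.
- A *stack* is a set of tasks together with intervals $J_i\supseteq I_i$, called *spans*, with the following property. Whenever the spans of two tasks intersect, the tasks can be named $i,i'$ so that $J_i\supseteq J_{i'}$ and $2b_i\le b_{i'}$. The *height* of the stack is its maximum load when each task is active throughout its span.
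- A packing is *two-lane* if at most two of its tasks are active at any time.

Throughout, "polylog" means $(\log nB)^{O(1)}$, where the exponent may depend on the constants $\varepsilon,\eta,\delta,k$. Arithmetic on input numbers has unit cost. An algorithm is *fast* if it is deterministic and runs in time $n\cdot\mathrm{polylog}$. The following theorems hold for every constant $\varepsilon>0$.

**Theorem 1.1.** *For every constant $\eta\in(0,1]$, a fast algorithm finds a packing of profit at least $p(S)-\varepsilon\,\mathsf{OPT}$ for every $\eta$-loose packing $S$.*

**Theorem 1.2.** *A fast algorithm finds a packing of profit at least $p(S)-\varepsilon\,\mathsf{OPT}$ for every stack $S$ of height at most $B$.*

**Theorem 1.3.** *A fast algorithm finds a packing of profit at least $p(S)-\varepsilon\,\mathsf{OPT}$ for every two-lane packing $S$.*

We call these the *Loose*, *Stack* and *Two-Lane Algorithms*. Only the first rounds demands. Loose packings alone cannot pass the ratio $1/2$, because an optimal packing may consist of pairs of tasks that fill the capacity exactly. The other two algorithms recover such pairs, and together the three give our main result.

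**Theorem 1.4.** *RAP has a fast $(9/17-\varepsilon)$-approximation algorithm.*

This improves the ratio in the main theorem of [4] and removes its randomness. When $\log B$ is polylogarithmic in $n$, it also lowers the running time from $n^{\mathrm{poly}(1/\varepsilon)}$ to near-linear. The exponent of the logarithm is very large, so the gain is asymptotic.

The main difficulty comes from tasks that take almost all of the capacity. Without them we get more.

**Theorem 1.5.** *Fix $\delta\in(0,1)$ and an integer $k\ge2$. There is a fast algorithm with ratio*

(i) *$2/3-\varepsilon$, if all $b_i\le(1-\delta)B$;*

(ii) *$1-\frac1{k+1}-\varepsilon$, if all $b_i\le(1-\delta)B/k$.*

Our last result indicates that fast algorithms cannot match the ratio of the scheme of [8]. It also indicates that the loss in (ii) is within a factor of three of the best possible. The 3SUM problem [7] asks whether three of $n$ given integers add up to zero.

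**Theorem 1.6.** *Fix $k\ge2$. Suppose that a fast algorithm has ratio greater than $1-\frac1{3k}$ on instances with all $b_i\le(1-\frac1{2k+2})B/k$. Then 3SUM on integers in $[-U,U]$ can be solved in time $n(\log nU)^{O(1)}$. In particular, this follows from any fast algorithm for RAP with ratio greater than $5/6$.*

For general instances, the gap between $9/17$ and $5/6$ remains open.

### 1.3 Organization of the Rest of the Paper

Section 2 collects the common tools. Section 3 presents the Loose Algorithm, and Section 4 presents the Stack and Two-Lane Algorithms. Section 5 covers an arbitrary packing by packings of the three kinds and derives Theorems 1.4 and 1.5. Section 6 contains the reduction from 3SUM.

## 2 Preliminaries

We assume that $1/\varepsilon$ is a large integer. It suffices to prove the theorems with error $O(\varepsilon)\mathsf{OPT}$, where the hidden constant is absolute.

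**Assumption 2.1.** *The demands are positive and even, and $B$ is odd. The profits are positive integers, the largest being $3n/\varepsilon$. The endpoints of the tasks are distinct integers in $(0,T)$, where $T\le2\,\mathsf{OPT}$, and $p_i\le t_i-s_i$ for all $i$.*

To arrange this, accept all tasks of demand zero, double the other demands, and replace $B$ by $2B+1$. Scale the profits, round them down, and drop the tasks of profit zero. No packing loses more than $\varepsilon\,\mathsf{OPT}$.

Next sort the endpoints, with finishing times before starting times in a tie. Let $V(r)$ be the largest profit of a set of disjoint tasks that finish by the $r$th endpoint. The usual interval scheduling recurrence computes all these values. Move the $r$th endpoint to $r+V(r)$, and let $T$ exceed the last endpoint by one. This does not change which sets are packings.

We call $0$, $T$ and the task endpoints *points*. A *window* is a half-open interval $W$ between two points, and $|W|$ is its length.

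Subsets of an $\eta$-loose packing are $\eta$-loose, since removing task $i$ frees $b_i$ units and raises $r(\tau)$ by at most $b_i$. The transformations above therefore preserve looseness. They also preserve two-lane packings and stacks, where a span ending at a tie is made to end between the finishing times and the starting times. We may take spans to be windows: shrink $J_i$ to the hull of $I_i$ and the intervals of the larger tasks whose spans it contains.

Assumption 2.1 has a consequence that we use often:

> (1) If at most $\ell$ tasks of $S$ are active at any time, then the tasks of $S$ contained in an interval of length $\lambda$ have total profit at most $\ell\lambda$.

### 2.1 Searching and Knapsack Queries

We often have a test, not necessarily monotone, that is known to succeed for all $z\ge z^*$ in some ordered range. Binary search then finds some $z\le z^*$ at which it succeeds, because any failure certifies that $z<z^*$. We call this a *search*. The search fails if the test fails at the top of the range.

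Let $\gamma=1/\mathrm{polylog}$ be sufficiently small. The *targets* are $0$ and the numbers $\varepsilon(1-\gamma)^{-r}$, $r\ge0$, up to twice the total profit. There are polylog many. Rounding an integer profit down to a target loses a factor of at most $1-\gamma$.

Sets of tasks are stored as pointers to their parts, together with their profits. Only the final answer is written out. A *box* is the set of all tasks whose $s_i$, $t_i$ and $b_i$ lie in three given ranges.

**Lemma 2.2.** *After $n\cdot\mathrm{polylog}$ preprocessing, the following query takes polylog time. Given a box and a target $P$, it returns a subset of the box of profit at least $(1-\varepsilon)P$, whose total demand is at most that of every subset of profit at least $P$. It may fail only if there is no subset of profit at least $P$.*

*Proof.* Build a three-dimensional range tree [15]. For each canonical set, store one subset per target. This is trivial for a single task. To merge the tables of two disjoint sets, keep for each $P$ the union of least demand among the pairs of entries with $P_1+P_2\ge(1-\gamma)P$. A merge preserves the guarantee on demand and loses a factor $1-\gamma$ in profit. A box is a disjoint union of $O(\log^3n)$ canonical sets, which we merge in the same way. For small $\gamma$ the total loss is a factor of at most $1-\varepsilon$. □

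### 2.2 Colors and Bands

The next two lemmas are standard and are used only in the analysis.

**Lemma 2.3.** *Any set of tasks can be colored with $k$ colors so that, whenever $N$ of them are active, at least $\lfloor N/k\rfloor$ of each color are active.*

*Proof.* Interval matrices are totally unimodular [13]. Rounding the vector $(1/k,\dots,1/k)$ thus gives a subset containing, at each time, between $\lfloor N/k\rfloor$ and $\lceil N/k\rceil$ of the $N$ active tasks. Give it one color and apply induction to the rest. □

The *size* of task $i$ is $\min(b_i,B-b_i)$.

**Lemma 2.4.** *Let $G\ge4$, $0<\delta\le1/4$ and $M=G^{1/\varepsilon}/\delta$. For every packing $S$ there are numbers $B=D_0>D_1>\cdots$ with*
$$GD_1\le\delta B,\qquad G\le D_j/D_{j+1}\le M,$$
*and a subset of profit at least $(1-\varepsilon)p(S)$ in which every size lies in some range $(GD_{j+1},D_j]$.*

*Proof.* For $\varphi\in\{1,\dots,1/\varepsilon\}$ and $j\ge1$, put $D_j=\delta B\,G^{-(j-1)/\varepsilon-\varphi}$. Discard the tasks with size in $\bigcup_{j\ge1}(D_j,GD_j]$. Each task is discarded for at most one $\varphi$, so some $\varphi$ works. □

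Within this subset, a task with size in $(GD_{j+1},D_j]$ belongs to *band* $j$. There are $O(\log B)$ nonempty bands, and $\sum_{j'\ge j}D_{j'}\le2D_j$. A task of band $j\ge1$ is *tiny* if $b_i<B/2$ and *huge* otherwise.

Huge tasks are pairwise disjoint. A task overlapping a huge task of band $j$ is tiny and has band at least $j$. The *level* of a time is the band of the huge task active then, or $0$ if there is none.

### 2.3 Combining the Three Algorithms

We run all three algorithms on the whole instance and return the best answer. Suppose that a list of $N$ packings, each of one of the three kinds, has total profit at least $(N'-O(\varepsilon))\mathsf{OPT}$. By averaging, the combined algorithm then has ratio $N'/N-O(\varepsilon)$. Section 5 constructs such a list with $N=17$ and $N'=9$.

## 3 The Loose Algorithm

A *hierarchy* is a rooted tree of windows in which the children of a node partition it. The *home* of a task is the lowest node containing its interval. Its *extension* is the union of the children of its home that it meets, or the home itself if that is a leaf. We show that a loose packing can afford to extend its tasks, and then optimize over all hierarchies.

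### 3.1 Extending the Tasks

**Lemma 3.1.** *For every $\zeta\in(0,1)$ there is a constant $K=K(\varepsilon,\zeta)$ with the following property. Let a window be partitioned into $N$ windows, called atoms. Let $S$ be a set of tasks inside it, with weights $w_i\ge0$, such that the tasks meeting any one atom weigh at most $2$ in total.*

*Then there are a hierarchy of degree at most $K$ and depth $O(\log N)$ whose leaves are the atoms, and a set $S'\subseteq S$ with $p(S')\ge(1-2\varepsilon)p(S)$, such that the following holds. For every atom, the tasks of $S'$ that do not meet it, but whose extensions contain it, weigh less than $\zeta$ in total.*

*Proof.* Let $P=p(S)$. If $P=0$, any balanced tree will do. Otherwise give every atom *mass* $P/N$, and let each task add its profit to the masses of its first and last atoms. Draw the atoms in order on a line, as segments whose lengths are their masses. The total length is $3P$.

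Put $\beta=\varepsilon\zeta/24$, $g=\lceil(\log_2(1/\beta)+3)/\varepsilon\rceil$ and $K=2^g$. Choose $\varphi$ uniformly from $\{0,\dots,g-1\}$. Place nested grids with cell lengths $3P\,2^{\varphi}K^{-r}$, $r\ge0$, at a common uniformly random offset. The nodes of the hierarchy are the whole window and, for each cell containing the center of an atom, the union of the atoms centered in that cell. Equal nodes are identified. Centers are at least $P/N$ apart, so the depth is $O(\log N)$.

Tasks meeting only one atom need no attention. For any other task $i$, let $\lambda_i$ be the distance between the centers of its first and last atoms. Let $h_i$ be the cell length of the coarsest grid separating these centers. Discard $i$ if $h_i>\beta\lambda_i$.

To bound the probability of this, let $h$ be the smallest cell length exceeding $\beta\lambda_i$. Task $i$ is discarded only if the grid of length $h$ separates its two centers. Given $\varphi$, this has probability at most $\lambda_i/h$. For each $r\in\{0,\dots,g-1\}$, the ratio $h/(\beta\lambda_i)$ lies in $(2^r,2^{r+1}]$ with probability $1/g$. So $i$ is discarded with probability at most
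$$\frac1g\sum_{r=0}^{g-1}\min\{1,2^{-r}/\beta\}\le\varepsilon .$$
Fix an outcome that discards profit at most $\varepsilon P$.

An *end node* of a remaining task $i$ is a child of its home that contains its first or last atom and consists of at least two atoms. Such a node has mass at most $2h_i\le2\beta\lambda_i$. The *charge* of a node $v$ is the total weight of the tasks having an end node that contains $v$.

Call an atom *bad* if it lies in a node of charge at least $\zeta$. The hypothesis on the weights gives $\sum_iw_i\lambda_i\le6P$. Hence the bad atoms have total mass at most
$$\frac1\zeta\sum_i4\beta w_i\lambda_i\le\varepsilon P .$$
Discard every task whose first or last atom is bad. By the definition of mass, this costs at most $\varepsilon P$.

Now fix an atom. Every surviving task extended over it without meeting it has an end node containing it. Take the lowest of these end nodes. Its charge counts all the tasks in question. It also contains the first or last atom of a surviving task, so its charge is below $\zeta$. □

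**Lemma 3.2.** *Let $S$ be $\eta$-loose. There are a hierarchy on $[0,T)$ of degree at most a constant $K(\varepsilon,\eta)$ and depth $O(\log n\log B)$, and a set $S'\subseteq S$ with $p(S')\ge(1-3\varepsilon)p(S)$, such that $S'$ is $(\eta/2)$-loose when each interval is replaced by its extension.*

*Proof.* Apply Lemma 2.4 with $G=24/\eta$ and $\delta=1/4$. At any time $\tau$ of level $j$ we then have $r(\tau)\ge GD_{j+1}$. Define the level of a task as the largest level of a time in its interval.

A *$j$-region* is a maximal window in which all times have level at most $j$. Its atoms are the $(j-1)$-regions inside it and the windows of level $j$ between consecutive points. Give each task of level $j$ in the region weight $1$ if it is huge, and weight $b_i/D_j$ otherwise.

On an atom of level $j$, the tasks that are not huge weigh at most $1$ in total, and there is at most one huge task. A task of level $j$ that meets a $(j-1)$-region is not huge, and is active on one of the two neighboring atoms. So Lemma 3.1 applies. We use it with $\zeta=\eta/(4M)$. Since $\zeta<1$, no surviving huge task is extended.

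Do this for every region. For the largest $j$, the only $j$-region is $[0,T)$. Attach the hierarchy of each $(j-1)$-region at the corresponding leaf of the hierarchy of its $j$-region. Each task takes part in one application of Lemma 3.1, which gives the bound on profit.

Consider a time $\tau$ of level $j$. Tasks of smaller level do not extend to $\tau$. Extensions of tasks of level $j$ add at most $\zeta D_j$ to its load. The tasks of level $j'>j$ contribute at most $(2+\zeta)D_{j'}$ altogether. The increase in load is thus at most $\zeta D_j+6D_{j+1}\le\eta\,r(\tau)/2$.

Here $r(\tau)$ refers to the packing before Lemma 3.1 discarded tasks. Discarding preserves $\eta$-looseness and can only increase $r(\tau)$, while extending can only decrease it. The lemma follows. □

### 3.2 Dynamic Programming over Hierarchies

Let $K$ and $\Delta$ be the bounds on degree and depth in Lemma 3.2. Put $\kappa=(K^2+2)\gamma$, with $\gamma$ so small that $\Delta\kappa\le\eta/2$ and $\Delta\gamma\le\varepsilon$.

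Let $\Gamma$ consist of the integers $z\in[0,B]$ for which $z$ or $B-z$ has at most $\lceil\log_2(2/\gamma)\rceil$ significant bits. It has polylog size. Rounding an integer $z\in[0,B]$ up or down to $\Gamma$ changes it by at most $\gamma\min(z,B-z)$.

For each $h\le\Delta$, point $a$, capacity $c\in\Gamma$ and target $P$, we compute a value $E(h,a,c,P)$, which is a point or $\infty$. A finite value comes with a set of tasks inside $[a,E(h,a,c,P))$, of load at most $c$ and profit at least $(1-\gamma)^h(1-\varepsilon)P$.

For $h=0$, search for a point $x\ge a$ such that the knapsack query for the tasks inside $[a,x)$ and target $P$ returns demand at most $c$.

For $h>0$, take the minimum of $E(h-1,a,c,P)$ and the results of all *plans*. A plan specifies a number $k\le K$, a pair $(c_m,P_m)$ for each $1\le m\le k$, and a pair $(d_{lm},P_{lm})$ for all $1\le l\le m\le k$. Each pair consists of an element of $\Gamma$ and a target. We require that the targets sum to at least $(1-\gamma)P$, and that
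$$c_q+\sum_{l\le q\le m}d_{lm}\le c\qquad(1\le q\le k).\tag{2}$$

To execute a plan, put $x_0=a$. For $m=1,\dots,k$, find $x_m$ by searching among the points $x\ge x_{m-1}$ with the following test.

1. Find the largest point $z\ge x_{m-1}$ with $E(h-1,z,c_m,P_m)\le x$, and take the set stored there. Fail if there is no such point.
2. For each $l\le m$, make a knapsack query with target $P_{lm}$. Its box consists of the tasks that finish in $(x_{m-1},x]$ and start in $[x_{l-1},x_l)$, or in $[x_{m-1},z)$ when $l=m$. Fail unless every query returns demand at most the corresponding $d_{lm}$.

The result is $x_k$, with the union of the sets found by the tests at $x_1,\dots,x_k$. Sets found for different $m$ have different ranges of finishing times. Sets found for the same $m$ have different ranges of starting times. So the sets are disjoint and their profits add. By (2), the load on each $[x_{q-1},x_q)$ is at most $c$.

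*Proof (of Theorem 1.1).* There are $n\cdot\mathrm{polylog}$ entries, each with polylog many plans. Step 1 takes logarithmic time if we store suffix minima of $E$ with respect to $a$. So the algorithm is fast.

Take the hierarchy and the extended packing from Lemma 3.2. For a node $v$, let $r_v$ be the minimum of $r(\tau)$ over $\tau\in v$ in the extended packing. Let $c^*_v$ be $B$ minus the total demand of the tasks whose homes are proper ancestors of $v$ and whose extensions contain $v$. Looseness gives $c_v^*\ge\eta r_v/2$.

We prove the following by induction from the leaves. *Let $v=[y,y')$ have depth $d$. Then $E(h,y,c,P)\le y'$ whenever $h$ is at least the height of $v$, $c\ge c_v^*-d\kappa r_v$, and $P$ is at most the profit of the tasks with homes in the subtree of $v$.*

If $v$ is a leaf, the tasks with home $v$ have total demand at most $c^*_v-\eta r_v/2\le c$, and the claim follows.

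Otherwise let the children be $[y_{q-1},y_q)$ for $1\le q\le k$, with values $c_q^*$ and $r_q\ge r_v$. Consider any set of tasks whose extensions contain child $q$. Its total demand $z$ satisfies
$$\min(z,B-z)\le r_q.\tag{3}$$
Indeed, at a time attaining $r_q$, either the set contains the largest active task and $z\ge B-r_q$, or it fits beside that task and $z\le r_q$.

Let $c_q$ be $\lceil c_q^*-(d\kappa+K^2\gamma)r_q\rceil$ rounded down to $\Gamma$. The integer being rounded is nonnegative and within $r_q$ of $c_q^*$. By (3), rounding loses at most $2\gamma r_q$, so $c_q\ge c_q^*-(d+1)\kappa r_q$. Let $P_q$ be the profit of the subtree of child $q$, rounded down to a target.

We define the rest of the plan while executing it, maintaining $x_m\le y_m$. Consider the tasks with home $v$ that finish in $(y_{m-1},y_m]$. All of them start before $y_{m-1}$. Put such a task in group $(l,m)$ if it starts in $[x_{l-1},x_l)$ with $l<m$, and in group $(m,m)$ if it starts at or after $x_{m-1}$. Let $d_{lm}$ be the demand of the group rounded up to $\Gamma$, and let $P_{lm}$ be its profit rounded down to a target.

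For every $x\ge y_m$, the induction hypothesis shows that step 1 finds some $z\ge y_{m-1}$. Each group then lies in its box, so step 2 succeeds. The search therefore returns $x_m\le y_m$.

It remains to check (2). Since $x_l\le y_l$ for all $l$, every task in a group $(l,m)$ with $l\le q\le m$ has an extension containing child $q$. By (3),
$$c-\sum_{l\le q\le m}d_{lm}\ \ge\ c-(c_v^*-c_q^*)-K^2\gamma r_q\ \ge\ c_q^*-(d\kappa+K^2\gamma)r_q .$$
The left side is an integer, so it is at least $c_q$. This completes the induction.

Return the best set stored with an entry $E(\Delta,0,B,P)$. By the claim for the root, its profit is $(1-O(\varepsilon))p(S)$. □

## 4 The Stack and Two-Lane Algorithms

Here capacities cannot be rounded. We first build a data structure that finds good solutions for any window and any exact capacity. Both algorithms use it.

### 4.1 Queries with Exact Capacities

**Lemma 4.1.** *After $n\cdot\mathrm{polylog}$ preprocessing, the following query $Q(W,c,P)$ takes polylog time. Given a window $W$, an integer $0\le c\le B$ and a target $P$, it either fails or returns a set of tasks inside $W$ with load at most $c$ and profit at least $(1-2\varepsilon)P$.*

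*It succeeds if $P=0$. It also succeeds if some window $W_0\subseteq W$ contains the spans of a stack $S$ of height at most $c$ with $P\le(1-\varepsilon)p(S)-\varepsilon|W_0|$.*

*Proof.* Let $\ell=\lceil\log_2B\rceil+1$, which bounds the number of simultaneously active tasks of a stack. Put
$$\Delta=\ell(\lceil\log_2n\rceil+1),\qquad\theta_0=\frac{\varepsilon}{2\Delta\ell},\qquad\theta=\theta_0^2/4,\qquad\Lambda=2/\varepsilon .$$

*The procedure.* We define a recursive call $F(h,e,W,j,c,P)$ that uses only tasks of demand at least $2^j$. Here $h$ bounds the remaining depth, and $e\le\Lambda$ counts the steps until a table lookup. The call fails if $c<0$. Otherwise it returns the empty set if $P=0$, and fails if $P>0$ and either $h=0$ or $W$ is empty. In the remaining cases let $W=[a,a')$.

If $e\ge1$, try all $j'\in\{j,\dots,\ell\}$ and all targets with $P_0+P_1+P_2\ge(1-\gamma)P$:

1. Make a knapsack query with target $P_0$ for the tasks inside $W$ with demand in $[2^j,2^{j'})$. Let $c'$ be $c$ minus the demand returned.
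2. Search for a point $z\in[a,a']$ at which $F(h-1,e-1,[a,z),j',c',P_1)$ succeeds.
3. Call $F(h-1,e-1,[z,a'),j',c',P_2)$.

If all three steps succeed for some choice, return the union of the three sets. They are disjoint, and the union has load at most $c$.

For each point and each length $\lambda=(1+\theta)^r\le T$, $r\ge0$, we *store* two windows: the longest window of length at most $\lambda$ that starts at the point, and the longest one that ends there. For every stored window $W'$ and all $h\le\Delta+1$, $j$ and $P$, we search for an integer $c\in[0,B]$ at which $F(h,\Lambda,W',j,c,P)$ succeeds. We record this capacity and the set returned. The table is filled in order of increasing $h$.

If $e=0$, take the largest such $\lambda\le|W|$. Look up the two stored windows for this $\lambda$ that start at $a$ and end at $a'$, respectively. Succeed if either has a recorded capacity of at most $c$. The closure of the first contains all points of $[a,a'-\theta|W|]$, and that of the second contains all points of $[a+\theta|W|,a']$.

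Each call takes polylog time, because $\Lambda$ is constant. There are $n\cdot\mathrm{polylog}$ table entries. A successful call returns profit at least $(1-\gamma)^h(1-\varepsilon)P$, which is at least $(1-2\varepsilon)P$ for small $\gamma$. The query $Q(W,c,P)$ tries $F(\Delta+1,e,W,0,c,P)$ for $e=1,\dots,\Lambda$.

*A tree for the stack.* We build a binary tree of windows with root $W_0$. Among the tasks passed to a node, call one *outermost* if its span meets no span of a task of smaller demand. The outermost spans are disjoint and contain all the others.

As long as there is exactly one outermost task, assign it to the node and remove it. If no task remains, the node is a leaf. Otherwise *cut* its window at a point that splits the outermost spans as evenly as possible, and recurse on both parts.

The depth is at most $\Delta$. The demands along any root-to-leaf path sum to at most $c$. Every demand assigned below a node is at least twice every demand assigned to it. We now prune the tree in three steps, which preserve these properties.

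First, process the nodes in order of their original depth. If a child of $v$ has length less than $\theta_0|v|$, delete its subtree and merge the other child into $v$. The windows of the latter's descendants that border the vacated part are stretched over it. By (1), this costs at most $\ell\theta_0|v|$. Nodes of equal original depth are disjoint, so the total cost is at most $\Delta\ell\theta_0|W_0|=\varepsilon|W_0|/2$. Now every child has at least a $\theta_0$ fraction of its parent's length.

Second, consider any node $v$ other than the root. One of its ends is its parent's cut. The *margin* of $v$ is the part of $v$ within distance $2\theta|v|$ of that cut. Delete the tasks of its subtree that lie entirely within distance $4\theta|v|/\theta_0=\theta_0|v|$ of that cut. Over all $v$, this again costs at most $\varepsilon|W_0|/2$. Call a node *live* if its subtree still has a task. Then:

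> (4) No live node in the subtree of $v$ has its cut in the margin of $v$.

Indeed, such a node would have a child inside the margin. Its own length would be at most $2\theta|v|/\theta_0$, so all tasks of its subtree would have been deleted.

Third, follow the path from the root to the node of a task. The task meets the margins of at most two nodes on this path. For if it met margins at the left ends of both $v$ and a descendant $w$, then the cut of $w$'s parent would lie in the margin of $v$, contrary to (4). Right ends are symmetric.

Choose $e_0\in\{1,\dots,\Lambda\}$ and *mark* the nodes at depths $e_0,e_0+\Lambda,\dots$. Delete each task that meets the margin of a marked node on its path. For some $e_0$ this costs at most $(2/\Lambda)p(S)=\varepsilon p(S)$. The surviving profit is at least $(1-\varepsilon)p(S)-\varepsilon|W_0|$.

*Success of the query.* The *core* of a live node $v$ is the smallest closed interval containing the tasks of its subtree and the cuts of the live nodes in its subtree. Suppose that

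- the closure of $W$ contains the core of $v$;
- $h$ exceeds the height of $v$;
- every demand in the subtree is at least $2^j$;
- every downward path from $v$ has total demand at most $c$;
- $P$ is at most the profit of the subtree.

We show by induction that $F(h,e,W,j,c,P)$ succeeds in both of the following cases.

(a) The next marked depth lies $e\ge1$ steps below $v$.

(b) The node $v$ is marked, $e=0$, and the closure of $W$ also contains the cut of $v$'s parent.

In case (a), choose the least $j'\ge j$ such that the demands at $v$ are below $2^{j'}$. All demands below $v$ are then at least $2^{j'}$. Round the profits of $v$ and of its two subtrees down to $P_0,P_1,P_2$. Step 1 uses no more demand than the tasks at $v$. If $v$ is a leaf, we are done.

Otherwise let $y$ be the cut of $v$. The call in step 2 succeeds for all $z\ge y$, by induction or because $P_1=0$. So the search returns $z\le y$, and step 3 succeeds for the same reason.

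In case (b), the core avoids the margin, by (4) and the third pruning step. Thus the core has length at most $(1-2\theta)|v|$, and the rest of $W$ has length at least $2\theta|v|$. The rest is therefore at least a $2\theta$ fraction of $W$. One end of $W$ is then at distance at least $\theta|W|$ from the core, so one of the two stored windows contains the core in its closure. By case (a) with $e=\Lambda$, the capacity recorded for it is at most $c$.

Case (a) for the root, with $e=e_0$, proves the lemma. □

*Proof (of Theorem 1.2).* Call $Q([0,T),B,P)$ for every target $P$ and return the best set. Since $T\le2\,\mathsf{OPT}$, the loss is $O(\varepsilon)\mathsf{OPT}$. □

### 4.2 A Sweep for Two Lanes

A *record* $(i,f,v)$ represents a packing of profit $v$ that contains task $i$, and whose other tasks all finish by time $f\le t_i$. We start with a record for the empty packing, in which $t_i$, $b_i$, $f$ and $v$ are all taken to be $0$. A record *admits* task $j$ if
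$$f\le s_j,\qquad t_i<t_j,\qquad\text{and either }t_i\le s_j\text{ or }b_i+b_j\le B .$$

Process the tasks $j$ in order of starting time.

1. Let $v^*$ be the largest profit of an existing record that admits $j$.
2. For each target $d$, select a record $(i,f,v)$ with least $t_i$ among those that admit $j$ and have $v\ge v^*-d$.
3. For each selected record, let $a$ be the larger of $t_i$ and the first point after $s_j$. For each target $P$, search for a point $z\in[a,t_j]$ at which $Q([a,z),B-b_j,P)$ succeeds. Add $j$ and the returned set to the packing, and create the record $(j,z,v')$, where $v'$ is the new profit.

The returned tasks differ from $j$ and overlap none of the older tasks. Task $j$ overlaps no older task except possibly $i$. So every record represents a packing. At the end we output the most profitable record.

*Proof (of Theorem 1.3).* Each task creates polylog many records. Steps 1 and 2 are orthogonal range queries on $(f,t_i,b_i,v)$, which a dynamic range tree [15] answers in polylog time. So the algorithm is fast.

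Let $S$ be two-lane. Consider its tasks that are contained in no other task of $S$, and number them $1,\dots,m$ from left to right. Both their starting and their finishing times increase, and $t_r\le s_{r+2}$. Put $\lambda_r=|I_r|$, $\lambda_{m+1}=0$, $t_0=0$ and $s_{m+1}=T$.

Let $N_r$ be the set of the other tasks of $S$ contained in $I_r$. They are pairwise disjoint and lie in $[a_r,z_r)$, where $a_r$ is the larger of $t_{r-1}$ and the first point after $s_r$, and $z_r=\min(t_r,s_{r+1})$. Thus $N_r$ is a stack of height at most $B-b_r$. Put $g_r=p_r+p(N_r)$. By (1), $g_r\le2\lambda_r$.

Call a record *$r$-good* if it exists once task $r$ has been processed, all its tasks finish by $t_r$, it admits task $r+1$ (when $r<m$), and its profit is at least
$$\sum_{q\le r}\bigl(g_q-7\varepsilon(\lambda_q+\lambda_{q+1})\bigr).$$
The empty record is $0$-good. Suppose that an $(r-1)$-good record of profit $v$ exists, and consider the processing of task $r$.

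*Case 1: $v^*-v>2(\lambda_r+\lambda_{r+1})$.* The choice $d=P=0$ creates a record of profit at least $v^*$, all of whose tasks finish by $t_r$. Its surplus over $v$ pays for $g_r$ and, if $r<m$, for $g_{r+1}$. It admits task $r+2$ if that task exists. So it is $\min(r+1,m)$-good.

*Case 2: $v^*-v\le2(\lambda_r+\lambda_{r+1})$.* Round $v^*-v$ up to a target $d$. The record selected for $d$ finishes by $t_{r-1}$ and has profit at least $v-2\varepsilon(\lambda_r+\lambda_{r+1})$. Hence $a\le a_r$ in step 3.

Round $\max\{0,(1-\varepsilon)p(N_r)-\varepsilon\lambda_r\}$ down to a target $P$. By Lemma 4.1 the query succeeds for all $z\ge z_r$. The search therefore returns some $z\le z_r$, with a set of profit at least $p(N_r)-5\varepsilon\lambda_r$. Since $S$ is a packing, the new record admits task $r+1$ if $r<m$. So it is $r$-good.

It follows that an $m$-good record exists. Since $\sum_r\lambda_r\le2T\le4\,\mathsf{OPT}$, its profit is at least $p(S)-O(\varepsilon)\mathsf{OPT}$. □

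## 5 Covering an Optimal Packing

Apply Lemma 2.4 to an optimal packing, with $G=6/\varepsilon$ and a constant $\delta\le1/4$. Call the resulting subset $S_1$. Bands and levels in this section refer to $S_1$, and $\mathcal H$ denotes its set of huge tasks.

### 5.1 Creating Slack

For a time $\tau$ of level $j$, let $\rho(\tau)$ be $B$ minus the total demand of the active tasks of band $j$. Call $\tau$ *tight* if $\rho(\tau)\le GD_{j+1}$. A set $R\subseteq S_1$ is a *relief set* if, for every $j$ and every tight time of level $j$, it contains a task of band $j$ active at that time.

**Lemma 5.1.** *There is a set $S_2\subseteq S_1$ with $p(S_2)\ge(1-2\varepsilon)\mathsf{OPT}$ such that $S_2\setminus R$ is $(1/M)$-loose for every relief set $R$.*

*Proof.* For each $q$, color the tasks with demand in $[2^q,2^{q+1})$ with $1/\varepsilon$ colors by Lemma 2.3, and discard the least profitable color. Let $S_2$ be what remains. If such a class has load $L_q$ at some time, the discarded tasks have load at least $\varepsilon L_q/2-2^q$ there.

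Let $\tau$ have level $j$. We claim that $S_2\setminus R$ leaves at least $D_{j+1}$ units free at $\tau$. If $\tau$ is tight, the task supplied by $R$ frees that much. Otherwise let $L\le\rho(\tau)$ be the load of the active tasks outside band $j$. Each of them has demand at most $D_{j+1}$. So the free capacity in $S_2$ is at least
$$\rho(\tau)-L+\varepsilon L/2-2D_{j+1}\ \ge\ \varepsilon\rho(\tau)/2-2D_{j+1}\ \ge\ D_{j+1}.$$

If $j=0$, or if the huge task active at $\tau$ survives, then $r(\tau)\le D_j\le MD_{j+1}$. Otherwise more than $B/2$ units are free. □

**Lemma 5.2.** *There are disjoint sets $X,Y$ of tasks of band $0$, each consisting of pairwise disjoint tasks and covering all tight times of level $0$.*

*Proof.* Call these times critical, and assume that one exists. At least two tasks of band $0$ are active at each critical time, since a single one leaves more than $GD_1$ units free.

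Form an acyclic digraph on the tasks of band $0$ that contain a critical time. Draw an arc $i\to i'$ if $t_i\le s_{i'}$ and $[t_i,s_{i'})$ contains no critical time. Join a source to the tasks with no critical time before them, and join the tasks with no critical time after them to a sink. Any source-sink path consists of disjoint tasks covering all critical times.

Every task $i$ has an outgoing arc. To see this, let $\tau$ be the first critical time at or after $t_i$, if there is one. The tasks of band $0$ active at $\tau$ leave at most $GD_1<b_i$ units free. They cannot all be active just before $t_i$, so one of them starts in $[t_i,\tau]$. Symmetrically, every task has an incoming arc. Hence every task lies on a source-sink path.

Each task $i$ of the digraph overlaps another one, and a path through the latter avoids $i$. So no single task separates the source from the sink. Menger's theorem gives two paths without a common task. □

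At a tight time of level $j\ge1$, at least one tiny task of band $j$ is active. If there is exactly one, we call it *snug*, and the huge task active at that time is a *host* for it. A snug task and its host leave at most $GD_{j+1}$ units free. Therefore:

> (5) Within the interval of a host, a snug task of band $j$ overlaps no other tiny task of band at most $j$.

A snug task is *inner* if its interval lies inside that of a huge task, which is then its only host. All other snug tasks are *riders*. By (5), the inner tasks are pairwise disjoint.

### 5.2 Stacking the Riders

The endpoints of the huge tasks are called *ports*. A rider *crosses* a port if the port lies in the interior of its interval. Every rider crosses a port of a host. Fix one such port as its *anchor*. By (5), the anchor of a rider of band $j$ is crossed by no other rider of band at most $j$. So if the riders of one band are ordered by their anchors, each lies strictly between the anchors of its neighbors.

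The *room* at a port of a huge task $H$ is $B-b_H$ minus the largest demand of a rider crossing the port, if there is one. It is at least $1$ by Assumption 2.1. A port is a *$j$-valley* if its room is at most $2D_j$. Every $(j+1)$-valley is a $j$-valley, and the anchors of band $j$ are $j$-valleys. Riders of band less than $j$ have demand above $GD_j$, so:

> (6) At most one rider of band less than $j$ crosses any given $j$-valley.

The *stops* of a rider $c$ of band $j$ are the nearest $j$-valleys to the left and to the right of $I_c$. Its span $J_c$ is the window between its stops, with $0$ or $T$ replacing a missing stop. Thus:

> (7) A rider $c$ of band $j$ crosses every $j$-valley in the interior of $J_c$.

We need two relations between riders.

- Rider $d$ *blocks* rider $c$ if $d$ crosses a stop of $c$ and the band of $d$ is at most that of $c$.
- Let $j$ be the largest index such that $c$ crosses a $j$-valley. Suppose that $j$ exceeds the band of $c$, and that some rider of band $j$ crosses one of the $j$-valleys crossed by $c$. Choose a rider of band $j$ that crosses the most of them, and call it the *follower* of $c$.

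**Lemma 5.3.** *The riders can be partitioned into six classes so that no rider blocks, or is the follower of, another rider of its class.*

*Proof.* Each rider has at most one follower, whose band is larger. So the follower relation is a forest. Divide the riders into two *sides* so that every rider is separated from its follower.

We claim that a rider $c$, of band $j$ say, is blocked by at most one rider of its own side at each stop. By symmetry, consider its right stop $q$. Let $c^+$ be the next rider of band $j$, if there is one. Then $q$ lies no further right than the anchor of $c^+$, so no rider of band $j$ other than $c^+$ can cross $q$. By (6), at most one rider $d$ of smaller band crosses $q$.

Suppose that $c^+$ crosses $q$. Then every $j$-valley from the anchor of $c$ to the anchor of $c^+$ is crossed by $c$ or by $c^+$. In particular $c$ crosses the left stop of $c^+$, so blocking within a band is mutual.

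Suppose that $d$ crosses $q$ as well. It crosses neither anchor, so it lies between them. Each $j$-valley that it crosses is also crossed by $c$ or $c^+$, and hence by (6) is not a $(j+1)$-valley. No other rider of band $j$ reaches between the two anchors. So the follower of $d$ is $c$ or $c^+$, and the three are not all on one side. This proves the claim.

Color each side greedily in order of increasing band. When $c$ is reached, any earlier rider that $c$ blocks is in the same band and so blocks $c$. Thus $c$ must avoid at most two colors, and three colors per side suffice. □

**Lemma 5.4.** *For each class $C$ of Lemma 5.3, the set $\mathcal H\cup X\cup C$ is a stack of height at most $B$.*

*Proof.* Let $c,d\in C$ have intersecting spans, with the band of $d$ at most that of $c$. If a stop of $c$ were interior to $J_d$, then $d$ would cross it by (7) and would block $c$. Hence $J_d\subseteq J_c$. The bands differ, since otherwise $c$ would cross the anchor of $d$ by (7). So $b_d\ge2b_c$.

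The tasks of $\mathcal H\cup X$ are pairwise disjoint, and we let their spans be their intervals. These have no port in their interiors, so each is contained in or disjoint from each $J_c$. Their demands are more than twice that of any rider. We therefore have a stack.

At any time, the spans of riders contribute at most $\sum_{j\ge1}D_j\le2D_1$. This fits beside any task of $X$. It remains to consider a huge task $H$.

Let $c_1,c_2,\dots$ be the riders of $C$ whose spans contain $I_H$, with bands $j_1<j_2<\cdots$. Their spans increase, and $\sum_{r\ge k}b_{c_r}\le2D_{j_k}$ for each $k$. Suppose for a contradiction that
$$\sum_rb_{c_r}>B-b_H.\tag{8}$$
Then both ports of $H$ are $j_1$-valleys. If $c_1$ crossed neither, (7) would give $J_{c_1}=I_H$, making $c_1$ inner. So $c_1$ crosses a port $q$ of $H$.

Since $S_1$ is a packing, (8) implies that some $c_r$ does not cross $q$. Let $c_k$ be the first. The port $q$ is interior to $J_{c_1}\subseteq J_{c_k}$, so by (7) it is not a $j_k$-valley.

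The only riders of band less than $j_k$ that cross $q$ are $c_1,\dots,c_{k-1}$. Any further one would fit beside them and $H$, and would have demand above $2D_{j_k}\ge\sum_{r\ge k}b_{c_r}$, contradicting (8). In particular $c_1$ is the largest rider crossing $q$. By (8), the room at $q$ is
$$B-b_H-b_{c_1}<\sum_{r\ge2}b_{c_r}\le2D_{j_2}.$$
So $q$ is a $j_2$-valley. It follows that $k>2$, and that $c_2$ is the only rider of band $j_2$ crossing $q$.

Every $j_2$-valley crossed by $c_1$ is interior to $J_{c_2}$, so $c_2$ crosses it too. By (6), none of them is a $(j_2+1)$-valley. Every other rider of band $j_2$ misses at least the valley $q$. Hence $c_2$ is the follower of $c_1$, which is impossible within one class. □

### 5.3 Proofs of Theorems 1.4 and 1.5

*Proof (of Theorem 1.4).* Take $\delta=1/4$ and run the Loose Algorithm with $\eta=1/M$. Let $N$ be the set of snug tasks and $N_0$ the set of inner tasks. Let $C_1,\dots,C_6$ be the classes of riders.

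Apply Lemma 2.3 with two colors to the tiny tasks of each band, and let $Z_1,Z_2$ be the two resulting color classes. At a tight time of level $j\ge1$, either a snug task of band $j$ is active, or tasks of band $j$ of both colors are active. So $Y\cup N\cup Z_1$ and $Y\cup N\cup Z_2$ are relief sets. So is $\mathcal H\cup X$.

Consider the following list of 17 packings.

| Packing | Number | Kind |
|---|---|---|
| $S_2\setminus(\mathcal H\cup X)$ | 8 copies | loose |
| $S_2\setminus(Y\cup N\cup Z_r)$, $r=1,2$ | 2 | loose |
| $\mathcal H\cup X\cup Y\cup N_0$ | 1 | two-lane |
| $\mathcal H\cup X\cup C_r$, $r=1,\dots,6$ | 6 | stack |

The first two rows are loose by Lemma 5.1, and the last row consists of stacks by Lemma 5.4. The third row is two-lane because huge tasks overlap no task of band $0$, and the inner tasks are disjoint and lie inside huge tasks.

Every task of $S_2$ appears at least nine times. A task of $\mathcal H\cup X$ appears in all nine packings of the last three rows. Every other task appears in the first eight packings and at least once more:

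- in the third row, if it belongs to $Y\cup N_0$;
- in the fourth row, if it is a rider;
- in the second row, otherwise.

The list thus has total profit at least $9(1-2\varepsilon)\mathsf{OPT}$, and Section 2.3 gives the ratio $9/17-O(\varepsilon)$. □

*Proof (of Theorem 1.5).* Carry out the construction of this section with $\delta/4$ in place of $\delta$. Then there are no huge tasks, so all times have level $0$.

For (i), both $X$ and $Y$ are relief sets. The loose packings $S_2\setminus X$ and $S_2\setminus Y$, together with the two-lane packing $X\cup Y$, contain every task of $S_2$ twice. This gives the ratio $2/3-O(\varepsilon)$.

For (ii), the tasks of band $0$ active at a tight time have load above $(1-\delta)B$, so there are at least $k+1$ of them. By Lemma 2.3, band $0$ splits into $k+1$ relief sets. Removing from $S_2$ the one that costs least leaves a loose packing of profit at least $\frac k{k+1}p(S_2)$. Now apply Theorem 1.1. □

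## 6 The Reduction from 3SUM

*Proof (of Theorem 1.6).* Let the given integers lie in $[-U,U]$, with $U\ge1$. Put $A=3kU$, $B=(k+1)A$ and $y(a)=U+1-a$. For each given integer $a$, create two tasks of profit $1$:

- a *left* task with interval $[0,y(a))$ and demand $A+a$;
- a *right* task with interval $[y(a),2U+2)$ and demand $A-a$.

Add $k-2$ *long* tasks with interval $[0,2U+2)$, demand $A$ and profit $3$. Every demand is at most $A+U\le(1-\frac1{2k+2})B/k$.

Since $(k+2)(A-U)>B$, at most $k+1$ tasks of a packing are active at once. A packing with $f$ long tasks therefore has profit at most $3f+2(k+1-f)\le3k$. Equality requires all the long tasks, three left tasks and three right tasks.

Suppose that such a packing exists. Let its left tasks come from $a_1\ge a_2\ge a_3$ and its right tasks from $a_1'\ge a_2'\ge a_3'$. The load at time $0$ gives $\sum a_r\le0$, and the load at time $2U+1$ gives $\sum a'_r\ge0$. At most three of these six tasks are active at once, so the $r$th right task starts no earlier than the $r$th left task finishes. This means that $a'_r\le a_r$. Hence $a_1+a_2+a_3=0$.

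Conversely, let $a_1\ge a_2\ge a_3$ sum to zero. Take their six tasks and all the long tasks. After the first $r$ left tasks have given way to their right tasks, the load is $B-2(a_1+\dots+a_r)\le B$. So this is a packing of profit $3k$.

Thus $\mathsf{OPT}=3k$ if the 3SUM instance has a solution, and $\mathsf{OPT}\le3k-1$ otherwise. An algorithm with ratio greater than $1-\frac1{3k}$ distinguishes the two cases. The instance has $2n+k-2$ tasks, has $B=O(U)$, and is built in linear time. □
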